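# A Short Proof of Joint Continuity for Probability Objectives in Stochastic Programs with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the probability that the costs of a two-stage mixed-integer linear program exceed a threshold. Under complete recourse and dual feasibility, Schultz proved that this probability is jointly continuous in the decision and the probability measure wherever a certain exceptional set has measure zero. We derive this theorem from one pointwise inequality and the definition of weak convergence. For rational recourse matrices we also obtain joint lower semicontinuity and show that our null-set condition is necessary. An example shows that a density alone does not ensure continuity, and we give additional conditions under which it does.

**Key Words.** Stochastic programming, mixed-integer optimization, weak convergence.

**AMS subject classifications.** 90C15, 90C11, 60B10.

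## 1 Introduction

A risk averse decision maker may prefer to minimize the probability of excessive costs rather than the expected costs. For two-stage programs with mixed-integer recourse, this criterion was analysed by Schultz [9]; see also [8, 10]. The central structural result, [9, Proposition 3.5], concerns the objective as a function of both the first-stage decision and the probability measure. It asserts continuity provided that, almost surely, the costs differ from the threshold and the second-stage value function is continuous at the realized right-hand side. Its companion, [9, Proposition 3.2], gives lower semicontinuity and continuity for a fixed measure. In the present paper we prove both statements from first principles.

The proofs in [9] use three tools: the theory of mixed-integer value functions [1, 4], a lemma on set-theoretic limits, and Rubin's theorem on images of weakly convergent measures under varying maps. The shortest other routes known to us also rest on general convergence theorems. Claus, Krätschmer and Schultz [5], in their study of convex risk measures, encode the decision in the product measure $\delta_x\otimes\mu$. For probability objectives, this device requires weak continuity of products together with the portmanteau theorem. Alternatively, one may invoke Fatou's lemma for weakly converging measures [6], of which our Lemma 3.1 is a special case.

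None of these results is needed below. We measure distances in the joint space of decisions and outcomes, but integrate over outcomes only. A change of the decision then contributes just an additive constant, and the definition of weak convergence applies to a fixed test function. This function, a truncated distance, is borrowed from the textbook proof of the portmanteau theorem [3, Theorem 2.1].

Integer programming enters only where lower semicontinuity of the value function is required, which is not the case for the continuity theorem. That property is classical [1, 4], and attainment of the optimal value is due to Meyer [7]. We include a one-paragraph proof of both. It adapts the familiar argument by points of minimal norm and asymptotic directions, cf. [2].

Section 2 introduces the model, and Section 3 proves the theorem. Section 4, on which the proof does not depend, shows that our condition is sharp and corrects a statement in [9] about measures with densities.

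## 2 Modeling

As in [9], the second-stage value function is

$$\Phi(t):=\inf\{q^Ty+q'^Ty' \;:\; Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar m},\ y'\in\mathbb R_+^{m'}\},\qquad t\in\mathbb R^s. \tag{1}$$

We abbreviate $A:=(W,W')$, $p:=(q,q')$, $Y:=\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}$. The assumptions of [9] are:

- **(A1)** complete recourse: $A(Y)=\mathbb R^s$;
- **(A2)** dual feasibility: $A^Tu\le p$ for some $u\in\mathbb R^s$;
- **(A3)** $A$ is rational.

By (A1) and (A2) we have $u^Tt\le\Phi(t)<\infty$, so $\Phi$ is real-valued. It is also Borel measurable, since $\{\Phi<\alpha\}$ is the image under $A$ of the $\sigma$-compact set $\{z\in Y: p^Tz<\alpha\}$.

Fix $c\in\mathbb R^m$, an $(s,m)$-matrix $T$, and a threshold $\varphi_o\in\mathbb R$. The total costs and the excess set are

$$f(x,h):=c^Tx+\Phi(h-Tx),\qquad G:=\{(x,h)\in\mathbb R^m\times\mathbb R^s : f(x,h)>\varphi_o\}.$$

For $S\subseteq\mathbb R^m\times\mathbb R^s$ we write $S_x:=\{h:(x,h)\in S\}$. The probability objective is

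$$Q_{\mathbb P}(x,\mu):=\mu(G_x),\qquad x\in\mathbb R^m,\ \mu\in\mathcal P(\mathbb R^s). \tag{2}$$

Here $\mathcal P(\mathbb R^s)$ is the set of Borel probability measures with weak convergence: $\mu_n\xrightarrow{w}\mu$ means that $\int g\,d\mu_n\to\int g\,d\mu$ for all bounded continuous $g$. All norms are Euclidean.

The following proposition is not used in the proof of the continuity theorem.

**Proposition 2.1** *Assume (A1)–(A3). Then $\Phi$ is lower semicontinuous, and the infimum in (1) is attained.*

**Proof:** Let $t_n\to t$ and $\Phi(t_n)\le\alpha$. For both assertions it suffices to find $z\in Y$ with $Az=t$ and $p^Tz\le\alpha$. Choose $z_n$ of minimal norm in the nonempty closed set

$$Y_n:=\{z\in Y : Az=t_n,\ p^Tz\le\alpha+1/n\}.$$

Any accumulation point of $(z_n)$ is as required. If there is none, then $\|z_n\|\to\infty$, and along a subsequence $z_n/\|z_n\|\to r$ with $r\ge0$, $r\ne0$, $Ar=0$. The subspace $\{v : Av=0,\ v_i=0\text{ whenever }r_i=0\}$ is defined by rational equations, so its rational points are dense in it. Taking one close to $r$ and clearing denominators, we obtain an integer vector $v\ge0$ with $Av=0$ and the same support as $r$. On this support the components of $z_n$ tend to infinity along the subsequence. Moreover, $p^Tv\ge u^TAv=0$. Hence $z_n-v\in Y_n$ for some $n$, and $\|z_n-v\|<\|z_n\|$, a contradiction. □

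## 3 Structure

The exceptional sets of [9] are

$$M_e(x):=\{h : f(x,h)=\varphi_o\},\qquad M_d(x):=\{h : \Phi\text{ is discontinuous at }h-Tx\}.$$

We also consider $B(x):=(\partial G)_x$, where the boundary is taken in $\mathbb R^m\times\mathbb R^s$.

**Lemma 3.1** *Let $S\subseteq\mathbb R^m\times\mathbb R^s$ be a Borel set, $x_n\to x$, and $\mu_n\xrightarrow{w}\mu$. Then*

$$\liminf_{n\to\infty}\mu_n(S_{x_n})\ \ge\ \mu\big((\operatorname{int}S)_x\big).$$

**Proof:** We may assume that the complement $S^c$ is nonempty. Let $d(h)$ be the distance from $(x,h)$ to $S^c$. For all $h\in\mathbb R^s$ and $k,n\in\mathbb N$,

$$\mathbf 1_S(x_n,h)\ \ge\ \min\{1,k\,d(h)\}-k\|x_n-x\|. \tag{3}$$

Indeed, either the left-hand side is $1$, or $(x_n,h)\in S^c$ and thus $d(h)\le\|x_n-x\|$. Integrate (3) with respect to $\mu_n$. Since $\min\{1,kd\}$ is bounded and continuous,

$$\liminf_{n\to\infty}\mu_n(S_{x_n})\ \ge\ \int\min\{1,kd\}\,d\mu .$$

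As $k\to\infty$, the right-hand side increases to $\mu(\{d>0\})=\mu((\operatorname{int}S)_x)$. □

We now obtain the main theorem, [9, Proposition 3.5], under a weaker null-set condition.

**Proposition 3.2** *Assume (A1) and (A2). Then $Q_{\mathbb P}:\mathbb R^m\times\mathcal P(\mathbb R^s)\to\mathbb R$ is continuous at $(x,\mu)$ if $\mu(B(x))=0$. In particular, this holds if $\mu(M_e(x)\cup M_d(x))=0$.*

**Proof:** Let $x_n\to x$ and $\mu_n\xrightarrow{w}\mu$. Lemma 3.1, applied to $G$ and to $G^c$, gives

$$\mu\big((\operatorname{int}G)_x\big)\ \le\ \liminf_{n\to\infty}Q_{\mathbb P}(x_n,\mu_n)\ \le\ \limsup_{n\to\infty}Q_{\mathbb P}(x_n,\mu_n)\ \le\ \mu\big((\operatorname{cl}G)_x\big). \tag{4}$$

The two outer terms enclose $Q_{\mathbb P}(x,\mu)$ and differ by $\mu(B(x))$. This proves the first assertion.

If $h\notin M_e(x)\cup M_d(x)$, then $f-\varphi_o$ is continuous and nonzero at $(x,h)$, so it has constant sign nearby. Hence $h\notin B(x)$, which proves the second assertion. □

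**Conclusion 3.3** *Assume (A1)–(A3). Then $Q_{\mathbb P}$ is lower semicontinuous on $\mathbb R^m\times\mathcal P(\mathbb R^s)$.*

**Proof:** By Proposition 2.1 the set $G$ is open, so the leftmost term in (4) equals $Q_{\mathbb P}(x,\mu)$. □

Keeping $\mu$ fixed in Proposition 3.2 and Conclusion 3.3 yields both parts of [9, Proposition 3.2].

## 4 Scope of the Continuity Condition

The condition $\mu(B(x))=0$ cannot be weakened.

**Proposition 4.1** *Assume (A1)–(A3). Then $Q_{\mathbb P}$ is jointly continuous at $(x,\mu)$ if and only if $\mu(B(x))=0$.*

**Proof:** Only necessity remains to be shown. Let $\mu(B(x))>0$, and put $C:=(\operatorname{cl}G)_x$ and $x_n:=x+c/n$. Since $G$ is open, $\mu(C)=Q_{\mathbb P}(x,\mu)+\mu(B(x))$.

Given $h\in C$, take $(x^j,h^j)\in G$ converging to $(x,h)$. For fixed $n$ and large $j$ we have $c^Tx_n\ge c^Tx^j$, whether or not $c=0$. Therefore $h^j+T(x_n-x^j)\in G_{x_n}$. Letting $j\to\infty$ shows that $h+Tc/n\in\operatorname{cl}(G_{x_n})$.

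Enumerate a countable dense subset of $G_{x_n}$. For $h\in C$, let $g_n(h)$ be its first member at distance less than $(1+\|Tc\|)/n$ from $h$. For $h\notin C$, put $g_n(h):=h$. The maps $g_n$ are Borel measurable and converge to the identity. By dominated convergence, $\mu_n:=\mu\circ g_n^{-1}\xrightarrow{w}\mu$. However,

$$Q_{\mathbb P}(x_n,\mu_n)\ \ge\ \mu(C)\ =\ Q_{\mathbb P}(x,\mu)+\mu(B(x))\qquad\text{for all }n.$$

Hence $Q_{\mathbb P}$ is discontinuous at $(x,\mu)$. □

In [9, Conclusion 3.3] it is stated that, under (A1)–(A3), $Q_{\mathbb P}(\cdot,\mu)$ is continuous whenever $\mu$ has a density. The argument places $M_e(x)$ in a countable union of hyperplanes, which can fail when $\Phi$ has a flat piece.

**Example 4.2** Let $m=s=1$, $\bar m=0$, $c=T=1$, $W'=(1,-1)$, $q'=(1,0)^T$, $\varphi_o=0$, and let $\mu$ be standard normal. Then (A1)–(A3) hold, $\Phi(t)=\max\{t,0\}$, and $f(x,h)=\max\{x,h\}$. Thus

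$$Q_{\mathbb P}(x,\mu)=\tfrac12\quad\text{for }x\le0,\qquad Q_{\mathbb P}(x,\mu)=1\quad\text{for }x>0.$$

So Conclusion 3.3 of [9] needs a further hypothesis, and so does the Lipschitz statement in the form quoted there as Proposition 3.4. Propositions 3.2 and 3.5 of [9] are not affected, since $M_e(0)=(-\infty,0]$ has positive measure.

The statement on densities can be repaired as follows.

**Conclusion 4.3** *Assume (A1)–(A3) and that $\mu$ has a density. Then $Q_{\mathbb P}$ is continuous at $(x,\mu)$ in each of the following cases:*

*(i) $c=0$;*

*(ii) the origin is not a vertex of $D:=\{u\in\mathbb R^s: W'^Tu\le q'\}$;*

*(iii) $c^Tx+q^Ty\ne\varphi_o$ for all $y\in\mathbb Z_+^{\bar m}$.*

**Proof:** By (A1), countably many translates of the range of $W'$ cover $\mathbb R^s$, so $W'$ has rank $s$. The nonempty polyhedron $D$ is therefore the convex hull of its vertices $d_j$ plus a cone generated by finitely many vectors $r_l\neq0$, possibly none. By attainment in (1) and linear programming duality, $G^c$ is the union over $y\in\mathbb Z_+^{\bar m}$ of the polyhedra $P_y$ defined by

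$$d_j^T(h-Tx-Wy)+c^Tx+q^Ty\le\varphi_o\quad\text{for all }j,\qquad r_l^T(h-Tx-Wy)\le0\quad\text{for all }l.$$

Let $h\in B(x)$. Since $G^c$ is closed, $(x,h)$ belongs to some $P_y$, but not to its interior. Hence one of the above inequalities is active at $(x,h)$ and has a nonconstant left-hand side.

If its coefficient vector of $h$ were zero, we would have $d_j=0$, $c\ne0$, and $c^Tx+q^Ty=\varphi_o$. Each of (i)–(iii) excludes this. Thus $B(x)$ is contained in a countable union of hyperplanes of $\mathbb R^s$. It follows that $\mu(B(x))=0$, and Proposition 3.2 applies. □
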